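# Wider teachers give weaker curricula: width, temperature and timing in progressive distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In progressive distillation, a student is trained on a sequence of teacher checkpoints. On $(d,k)$-sparse parity this helps because intermediate checkpoints correlate with individual coordinates of the support. We ask where these correlations come from, and whether a better teacher has more of them. A symmetry argument shows that they are entirely run-to-run noise. We then determine their strength for a two-layer teacher of width $m$ with a smooth activation, trained by gradient flow. With independently initialized neurons and temperatures at least $\tau$, the critical gradient precision for the student is

$$\Lambda=m^{-1/2}\big(\tau+m^{-1/2}+d^{-k/2}\big)^{-(k-1)/k},$$

up to a factor $d^{o(1)}$. At finer precision, one gradient from one checkpoint reveals the support. At coarser precision, the statistical query lower bound for parity holds against every checkpoint schedule. We also derive the shape of the correlation spike during the teacher's phase transition. It peaks at teacher accuracy $\Phi(1/\sqrt k)$, where $\Phi$ is the normal distribution function, whichever admissible activation is used.

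## 1 Introduction

A stronger teacher can produce a weaker student (Cho and Hariharan, 2019; Mirzadeh et al., 2020), and distilling from intermediate checkpoints is a standard remedy. Panigrahi et al. (2025) traced its success on sparse parity to an *implicit curriculum*. While the teacher's accuracy rises, its predictions briefly correlate with the in-support coordinates $x_j$. A student that trains on such a checkpoint finds the support quickly.

These correlations should be surprising. Negating two in-support coordinates changes neither the task nor the distribution of the initialization, but it reverses both correlations. Nothing in the task tells the teacher whether to correlate with $x_j$ or with $-x_j$. The curriculum must therefore come from the randomness of a particular run, and a wide network averages this randomness away. This leads to our question: *how much of the curriculum survives as the teacher gets wider?*

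We answer it for a teacher that can be analyzed throughout training.

1. **Width weakens the curriculum, and low temperature recovers part of it.** We find the gradient precision at which checkpoints become useful, with matching upper and lower bounds (Theorem 3.4). Expressed as a batch size, it is $m$ at temperature 1. With hard labels, independent initialization and $m\ll d^k$, it is $m^{1/k}$. A teacher of large enough polynomial width learns the task almost perfectly, yet no schedule of its checkpoints and temperatures lets a student beat the label-only lower bound.

2. **The teacher's accuracy identifies the strongest checkpoint.** At accuracy $\Phi(z)$, the in-support correlations of the hard labels are proportional to $m^{-1/(2k)}z^{1/k}e^{-z^2/2}$ (Theorem 3.2). This profile peaks at accuracy $\Phi(1/\sqrt k)$, about 66% for $k=6$.

**Related works.** The closest work is Panigrahi et al. (2025). They analyze a teacher after one gradient step and give a lower bound for distillation from the final checkpoint. They study checkpoint selection experimentally and leave the effect of temperature open. Their width-independent estimate of the correlations needs a correction, given in Section 3.1. Gupta and Karmalkar (2025) extract a curriculum from random projections of the teacher's hidden layer. They find correlations of order $m^{-1/2}$ by treating them as sums of random signs, an idea we also use. Harutyunyan et al. (2023) study checkpoint supervision through generalization bounds for kernel students. To our knowledge, no earlier lower bound covers a student with access to all checkpoints.

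The symmetry argument is standard (Abbe and Boix-Adserà, 2022). Infinitely wide networks, ensembles and symmetrized networks are known to inherit symmetries of the data (Hajjar and Chizat, 2022; Gerken and Kessel, 2024; Zhou et al., 2026). The single-neuron growth law $\dot u\asymp u^{k-1}$ is familiar from Ben Arous et al. (2021) and Abbe et al. (2023). The last step of our lower bound is the classical argument for parities (Blum et al., 1994; Kearns, 1998). Our contribution is to determine what the finite-width departure from symmetry is worth to a student.

**Outline.** Section 2 defines the teacher and the student. Section 3 states the results and Section 4 discusses their limits. Full proofs are in the appendix.

## 2 Preliminaries

The input $x$ is uniform on $\{\pm1\}^d$. Its label is $y=\chi_S(x)=\prod_{j\in S}x_j$, where $|S|=k\ge3$. We write $\hat h(T)=\mathbb E_x[h(x)\chi_T(x)]$ and $\hat h(j)=\hat h(\{j\})$. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$.

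**The teacher.** The checkpoint at time $t$ is

$$f_t(x)=\frac1m\sum_{i=1}^m a_i\,\sigma(\langle w_i(t),x\rangle).$$

The activation is smooth, each of its derivatives is bounded, and $\sup|\sigma|<1$. Put $c_\ell=\mathbb E\sigma^{(\ell)}(Z)$ and $\beta=(\mathbb E\sigma(Z)^2)^{1/2}$. We assume $c_0=0$, $c_1\neq0$ and $c_k>0$. For every $k$, one of the two functions $\pm(\sin z+\cos z-e^{-1/2})/3$ qualifies.

Each $a_i$ is a uniform sign, and $w_i(0)=s_i/\sqrt d$ for an independent uniform $s_i\in\{\pm1\}^d$. We call $(a_i,s_i)_{i\le m}$ the *seed* and consider two initializations. The parameter $\nu$ records the size of the initial output.

- *Independent:* all neurons are independent. Set $\nu=m^{-1/2}$.
- *Symmetric*, as in Barak et al. (2022) and Panigrahi et al. (2025): there are $m/2$ independent pairs $(a_i,s_i),(-a_i,s_i)$. Then $f_0=0$, and we set $\nu=0$.

The first layer follows gradient flow on the population hinge loss. Since $|f_t|<1$, rescaling time by $m$ gives

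$$\dot w_i=a_i\nabla F(w_i),\qquad F(w)=\mathbb E_x[\chi_S(x)\sigma(\langle w,x\rangle)].$$

All limits are as $d\to\infty$ with $m\asymp d^\alpha$. Checkpoints are available at all times $t\le d^K$. The activation and the constants $k$, $\alpha>0$ and $K\ge k$ are fixed.

The mean margin $b_t=\mathbb E_{\mathrm{seed},x}[yf_t(x)]$ is nondecreasing and does not depend on $m$ or $S$. The teacher does learn: after time $O(d^{(k-2)/2})$ its expected classification error is $e^{-\Omega(m)}$ (Lemma B.2).

**Temperature.** Let $\rho_\tau(z)=\tanh(z/\tau)$ for $0<\tau\le1$, and let $\rho_0=\operatorname{sign}$, with $\operatorname{sign}(0)=1$. The supervision is $p_{t,\tau}=\rho_\tau\circ f_t$. This is the difference of the two class probabilities for the logits $(f_t,-f_t)$. The temperature may depend on $d$.

**The student.** As in the lower bounds of Edelman et al. (2023) and Panigrahi et al. (2025), we model gradients of limited precision by statistical queries.

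**Definition 2.1 ($(\xi,\tau)$-student).** A query consists of a time $t\le d^K$, a temperature $\tau'\in[\tau,1]$, and a function $\psi(x,y,\tilde y)\in[-1,1]$. The oracle returns any number within $\xi$ of $\mathbb E\psi(x,y,\tilde y)$, where $\tilde y\in\{\pm1\}$ has conditional mean $p_{t,\tau'}(x)$. A $(\xi,\tau)$-student makes queries adaptively and outputs a predictor $h:\{\pm1\}^d\to[-1,1]$.

For student logits $(\tilde f,-\tilde f)$, the gradient of the KL distillation loss is $\mathbb E_x[(\tanh\tilde f-p_{t,\tau'})\nabla\tilde f]$. Each coordinate, once normalized, is one query. The definition thus covers any student architecture, any checkpoint schedule, and any mixture with the true labels. Tolerance $\xi$ is the sampling error of a batch of about $\xi^{-2}$ examples.

## 3 The implicit curriculum as a finite-width effect

### 3.1 Where the curriculum comes from

**(R1) The curriculum is run-to-run noise.** This first observation holds for any network whose first layer is fully connected.

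**Proposition 3.1.** *Let a network $x\mapsto h_\vartheta(Wx)$ be trained on $\chi_S$ by population gradient descent, or by SGD on i.i.d. samples, with any loss, step sizes and weight decay. Suppose negating a column of $W$ preserves the law of the initialization. Let $P=\rho\circ f_t$ for a fixed step $t$ and any function $\rho$. Then $\hat P(T)$ is distributed symmetrically about zero for every $T\notin\{\emptyset,S\}$. If $|\rho|\le1$, then also*

$$\mathbb E\sum_{T\notin\{\emptyset,S\}}\hat P(T)^2\le\mathbb E_x\operatorname{Var}_{\rm run}P(x).$$

For hard labels, the right side is twice the probability that two independent runs disagree. Averaging the predictions of $M$ independent teachers reduces the left side to at most $1/M$, at every checkpoint.

*Remark.* Lemma B.5 of Panigrahi et al. (arXiv version) asserts that their one-step ReLU teacher has $\hat f(j)\ge1/(8k)$ for $j\in S$, up to errors that vanish with width and batch size. By Proposition 3.1, the sign of $\hat f(j)$ is random. The bound also fails in absolute value. With exact gradients, that teacher is a sum of $m/2$ i.i.d. neuron pairs, with output weights $\pm1/m$ and in-support weights $\pm1/(2k)$. Each pair contributes a mean-zero term of size at most $1/(km)$, so

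$$\mathbb E\hat f(j)^2\le\frac1{2k^2m}.$$

Their proof normalizes the signs of one neuron and then applies the same normalization to all neurons. Their experiments are unaffected, but the dependence on width has to be worked out afresh.

### 3.2 The shape of the correlation spike

**(R2) The hard-label curriculum peaks at accuracy $\Phi(1/\sqrt k)$.**

**Theorem 3.2.** *Use the independent initialization with $0<\alpha<k$. There are functions $(Z_j)_{j\in S}$ of the seed, converging in law to independent standard normals, with the following property. Fix $z>0$, let $t$ be the time at which $b_t=z\beta/\sqrt m$, and let $p=\operatorname{sign}f_t$. Then:*

1. *The accuracy $\Pr_x[p(x)=y]$ converges in probability to $\Phi(z)$.*
2. *For $j\in S$, with $C_\sigma=\frac{c_1}{\beta\sqrt\pi}\big(\frac{2\beta}{c_k}\big)^{1/k}$,*
$$m^{1/(2k)}\,\hat p(j)=C_\sigma\,z^{1/k}e^{-z^2/2}\,Z_j+o_P(1).$$
3. *$m^{1/(2k)}\max_{j\notin S}|\hat p(j)|=o_P(1)$.*

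The same $Z_j$ appear for every $z$, and $z^{1/k}e^{-z^2/2}$ has its unique maximum at $z=1/\sqrt k$. In any fixed finite set of values of $z$ that contains this one, it therefore maximizes all $k$ correlations in absolute value, with probability $1-o(1)$.

By Hoeffding's inequality, $n$ hard labels from any of these checkpoints recover $S$ whenever $n/(m^{1/k}\log d)\to\infty$. The student keeps the $k$ empirical correlations of largest magnitude.

*Proof sketch.* When the in-support weights have size $u$, the teacher is a parity signal of size $u^k$ plus noise of size $m^{-1/2}$. Accuracy rises when the two are comparable, so $u\asymp z^{1/k}m^{-1/(2k)}$. The coefficient of $x_j$ in the noise has relative size $u$. Taking signs passes this coefficient on in proportion to the density of inputs at the decision boundary, which scales as $e^{-z^2/2}$. See Appendix B.3.

Earlier checkpoints have not yet moved toward the support, and later ones make too few mistakes to reveal it. This agrees qualitatively with the finding of Panigrahi et al. that the middle of the phase transition teaches better than either end.

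### 3.3 A sharp threshold in width and temperature

Define the *curriculum strength*

$$\Lambda(\tau)=\min\Big\{1,\;m^{-1/2}\big(\tau+\nu+d^{-k/2}\big)^{-(k-1)/k}\Big\}.$$

A bound on degree-1 correlations would not give a lower bound for students, since a checkpoint might help in other ways. We control everything a query can see.

**(R3) The whole trajectory can be simulated from the labels.**

**Theorem 3.3.** *Fix $\epsilon>0$ and use either initialization. With probability $1-o(1)$ over the seed, simultaneously for all $S$, all $t\le d^K$ and all $\tau\in[0,1]$,*

$$\mathbb E_x\Big|p_{t,\tau}(x)-\rho_\tau\big(f_0(x)+b_ty\big)\Big|\le d^\epsilon\Lambda(\tau).$$

The simulated teacher $\rho_\tau(f_0(x)+b_ty)$ is computed from a labeled example and the untrained network, without knowing $S$.

**(R4) Checkpoints help exactly when the student's precision is finer than $\Lambda$.**

**Theorem 3.4.** *Fix $\epsilon>0$, let $\tau\in[0,1]$, and use either initialization.*

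1. *If $\xi\le d^{-\epsilon}\Lambda(\tau)$, then some $(\xi,\tau)$-student outputs $\chi_S$ with probability $1-o(1)$, against every oracle. It makes $d$ nonadaptive queries to one checkpoint and does not know the seed.*
2. *If $\xi\ge d^\epsilon\Lambda(\tau)$ and $S$ is uniformly random, then there is an oracle against which every $(\xi,\tau)$-student with $q$ queries satisfies*
$$\Pr\big[\hat h(S)>\xi\big]\le\frac{4q+1}{\xi^2\binom dk}+o(1),$$
*even if it knows the seed.*

The queries in part 1 are the coordinates of one distillation gradient for a linear student at zero. Part 2 is the trade-off $q/\xi^2=\Omega(d^k)$ known for learning without a teacher. Up to constants, the critical batch size $\Lambda^{-2}$ is as follows.

| Temperatures allowed | Independent initialization | Symmetric initialization |
|---|---|---|
| only $1$ | $m$ | $m$ |
| all of $[0,1]$ | $\max\{m^{1/k},\,m/d^{k-1}\}$ | $\max\{1,\,m/d^{k-1}\}$ |

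If $\alpha>2k-1$, part 2 applies to every $\xi\ge d^{-k/2}$, and for smaller $\xi$ the trade-off holds trivially. The label-only lower bound then holds at every precision and every temperature. At temperature 1, this already happens for $\alpha>k$. In this model, access to all checkpoints does not stop a stronger teacher from producing a weaker student.

*Proof sketch.* Write $f_t=f_0+b_ty+R_t$. Only $R_t$ carries information about $S$ beyond the label. Its size is $m^{-1/2}$ times the distance the weights have moved. The supervision resolves logits at scale $\tau+\nu$, and it saturates once $b_t$ exceeds this scale. At that moment the ratio of $R_t$ to $\tau+\nu$ is about $\Lambda$. The lower bound also needs to rule out many inputs lying at a decision threshold, which follows from an anti-concentration estimate for $f_0$. The upper bound linearizes $\rho_\tau$. See Appendix B.4.

## 4 Discussions

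**Scope of the teacher model.** Theorems 3.2–3.4 concern smooth activations, sign initialization, population gradients and a fixed output layer. The exponent $1/k$ uses the fact that about half the neurons grow in step. We do not claim the same exponents or peak accuracy for ReLU networks with both layers trained. For those networks we have only Proposition 3.1.

**Scope of the student model.** The lower bound concerns queries to tempered predictions. It does not cover access to hidden layers, or a student that subtracts the label component from exact logits and magnifies the rest. Like other statistical query bounds, it is not a sample lower bound for small-batch SGD. For that setting Theorem 3.3 gives a coupling: $n$ labels sampled from the teacher on fresh inputs all agree with simulated ones, except with probability at most $nd^\epsilon\Lambda+o(1)$.

**Impact of temperature.** Panigrahi et al. used very low temperatures to remove the regularizing effect of soft labels, and observed that temperature 1 can be slower. Our results offer a mechanism: low temperature amplifies the noise that carries the curriculum. At their values $m=50{,}000$ and $k=6$, the two scales are $m^{-1/(2k)}\approx0.41$ and $m^{-1/2}\approx0.0045$. Whether a similar effect governs the $n$-gram curriculum in language models is open.

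# Appendix

## A Overview of the appendix

Appendix B.1 proves Proposition 3.1, and B.2 analyzes the teacher's trajectory. Appendix B.3 proves Theorem 3.2, and B.4 proves Theorems 3.3 and 3.4.

Besides standard subgaussian tail and maximal inequalities, we use two published results.

**Berry–Esseen bound** (Bentkus, 2003). Let $X_1,\dots,X_m\in\mathbb R^n$ be i.i.d. and centered, with identity covariance. For every convex set, the probability that it contains $m^{-1/2}\sum_iX_i$ is within $C_n\mathbb E\|X_1\|^3/\sqrt m$ of its standard Gaussian measure.

**Esseen's inequality** (Tao and Vu, 2006, Lemma 7.17). For every random vector $Y\in\mathbb R^n$ and every cube $J$ of side 1,

$$\Pr[Y\in J]\le C_n\int_{\|v\|\le n^{-1/2}}\big|\mathbb Ee^{i\langle v,Y\rangle}\big|\,dv.$$

## B Proofs of results in Section 3

**Notations.** The constants $c,C>0$ depend only on the fixed parameters, and $d$ is large. Put $L=\log d$ and $u_0=d^{-1/2}$. The symbol $\odot$ is the coordinatewise product, and $S\oplus T$ is the symmetric difference. Norms of functions are taken over uniform $x$.

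Let $D_lh(x)=\frac12(h(x)-h(x^{\oplus l}))$, where $x^{\oplus l}$ is $x$ with coordinate $l$ negated. Then

$$|\hat h(T)|\le\mathbb E_x|D_lh|\qquad\text{for }l\in T.\tag{1}$$

Finally, let

$$\Delta(b)=b\,(b+d^{-k/2})^{-(k-1)/k}=b^{1/k}\Big(\frac b{b+d^{-k/2}}\Big)^{(k-1)/k},$$

which is increasing for $b\ge0$.

### B.1 Symmetry

*Proof of Proposition 3.1.* Fix $s\in\{\pm1\}^d$ with $\chi_S(s)=1$. Replace the initial $W$ by $W\operatorname{diag}(s)$ and each training input $x$ by $s\odot x$. The labels and the law of the run are unchanged.

The preactivations are also unchanged, so each gradient in $W$ is multiplied on the right by $\operatorname{diag}(s)$. By induction, the new parameters are $(W_t\operatorname{diag}(s),\vartheta_t)$. Hence $P(s\odot\cdot)$ has the law of $P$, and $\chi_T(s)\hat P(T)$ has the law of $\hat P(T)$.

If $T\notin\{\emptyset,S\}$, we can choose $s$ with $\chi_S(s)=1$ and $\chi_T(s)=-1$. This proves the symmetry. For bounded $\rho$ it gives $\mathbb E\hat P(T)^2=\operatorname{Var}\hat P(T)$. Parseval's identity gives $\sum_T\operatorname{Var}\hat P(T)=\mathbb E_x\operatorname{Var}P(x)$. ∎

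### B.2 Analysis for the teacher

**Two types of neurons.** We have $F(s\odot w)=\chi_S(s)F(w)$. Since $\nabla F$ is Lipschitz, the flow has unique solutions, so $w_i(t)=s_i\odot\omega_{e_i}(t)$, where

$$e_i=a_i\chi_S(s_i),\qquad \dot\omega_e=e\nabla F(\omega_e),\qquad\omega_e(0)=(u_0,\dots,u_0).$$

By permutation symmetry, $\omega_e$ has one value $u_e$ on $S$ and one value $r_e/\sqrt d$ outside $S$. Write $u=u_+$ and $\phi_e(x)=\sigma(\langle\omega_e,x\rangle)$.

It follows that $f_t$ is an average of i.i.d. copies of

$$g_t(x)=\chi_S(s)\,\Gamma(s\odot x),\qquad\text{with}\qquad\hat g_t(T)=\chi_{S\oplus T}(s)\,\hat\Gamma(T),\tag{2}$$

where $s$ is uniform. Under independent initialization there are $m$ copies, and $\Gamma=e\phi_e$ for a uniform sign $e$ independent of $s$. Under symmetric initialization there are $m/2$ copies, and $\Gamma=\frac12(\phi_+-\phi_-)$. In both cases

$$\mathbb Ef_t=b_t\chi_S,\qquad b_t=\tfrac12\big(F(\omega_+)-F(\omega_-)\big),\qquad\dot b_t=\tfrac12\sum_e\|\dot\omega_e\|^2.\tag{3}$$

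Thus $b_t$ is nondecreasing, starts at 0, stays below 1, and depends on neither $m$ nor $S$. Define $R_t=f_t-f_0-b_t\chi_S$.

**Lemma B.1 (Fourier coefficients of a neuron).** *Let $\psi$ be smooth with bounded derivatives. Let $\omega$ equal $v$ on $S$ and $r/\sqrt d$ elsewhere, with $|v|,|r-1|\le\frac12$. For $|T|\le k+1$,*

$$\mathbb E_x\big[\chi_T(x)\psi(\langle\omega,x\rangle)\big]=\Big(\prod_{j\in T}\omega_j\Big)\Big(\mathbb E\psi^{(|T|)}(Z)+O\big(|v|+|r-1|+d^{-1/2}\big)\Big).$$

*Proof.* If $U$ is uniform on $[-1,1]$, then $\mathbb E[x_j\psi(a+\omega_jx_j)]=\omega_j\mathbb E\psi'(a+\omega_jU)$. Apply this for each $j\in T$. The left side becomes $\prod_{j\in T}\omega_j$ times $\mathbb E\psi^{(|T|)}(X)$, where $X$ is $\langle\omega,x\rangle$ with the coordinates in $T$ replaced by independent uniforms.

The variable $X$ is within $O(|v|+|r-1|+d^{-1/2})$ of $d^{-1/2}\sum_jx_j$ in $L^1$. Replacing the $d$ signs in this sum by Gaussians, one at a time, costs $O(d^{-3/2})$ each by Taylor's theorem. ∎

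**Lemma B.2 (The trajectory).** *There are constants $u_*,b_*\in(0,1)$ and a time $t_*=O(d^{(k-2)/2})$ such that $u$ increases from $u_0$ to $u_*$ on $[0,t_*]$, and on this interval:*

- *(a) $0<u_-\le u_0$ and $|r_e-1|\le Cu^2$;*
- *(b) $\dot u\asymp u^{k-1}$ and $\|\dot\omega_e\|\le Cu^{k-1}$;*
- *(c) $u^k\asymp b_t+d^{-k/2}$ and $u-u_0\asymp\Delta(b_t)$;*
- *(d) $|\hat\phi_+(j)|\asymp u$ for $j\in S$.*

*For $t\ge t_*$, we have $b_t\ge b_*$ and $\Pr_{\mathrm{seed},x}[yf_t(x)\le0]\le e^{-cm}$.*

*Proof.* Note that $\partial_jF(\omega)=\mathbb E[\chi_{S\oplus\{j\}}\,\sigma'(\langle\omega,x\rangle)]$. While $|u_e|,|r_e-1|\le\frac12$, Lemma B.1 gives

$$\dot u_e=e\,u_e^{k-1}\big(c_k+O(|u_e|+|r_e-1|+d^{-1/2})\big),\qquad|\dot r_e|\le C|u_e|^k.$$

Take $u_*$ small. As long as $0<u_e\le u_*$ and $|r_e-1|\le u_*$, the factor in parentheses lies in $[c_k/2,2c_k]$. Then $u_e$ is monotone and $|\dot r_e|\le Cu_e|\dot u_e|$. So $|r_e-1|\le C|u_e^2-u_0^2|$, with $C$ independent of $u_*$. For small $u_*$ this is at most $u_*/2$, so the constraint on $r_e$ is never the first to fail.

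Hence $u_-$ decreases, and it stays positive because $|\dot u_-|\le Cu_-$. Also $u$ reaches $u_*$ within time $O(u_0^{-(k-2)})$. This proves (a). Part (b) follows from $\|\dot\omega_e\|^2\le k\dot u_e^2+\dot r_e^2$.

By (3) and (b), $\dot b_t\asymp u^{2k-2}\asymp u^{k-1}\dot u$. Therefore

$$b_t\asymp u^k-u_0^k\asymp(u-u_0)u^{k-1},$$

which gives (c) and $b_{t_*}\ge b_*$. Part (d) follows from Lemma B.1, since $c_1\ne0$ and $u_*$ is small. The error bound is Hoeffding's inequality for the average in (2). ∎

**Lemma B.3 (The remainder).** *With probability $1-o(1)$, for every $S$, all but a $1/m$ fraction of inputs $x$ satisfy*

$$|f_0(x)|\le L\nu\qquad\text{and}\qquad|R_t(x)|\le CLm^{-1/2}\Delta(b_t)\quad\text{for all }t\le d^K.\tag{4}$$

*Proof.* Fix $S$ and $x$. By Hoeffding's inequality, the first bound fails with probability at most $2e^{-cL^2}$.

For fixed $t\le t_*$, the derivative $\dot R_t(x)$ is a centered average of copies of $\dot g_t(x)$. We have $|\dot g_t(x)|\le C\sum_e|\langle\dot\omega_e,s\odot x\rangle|$, which has subgaussian norm at most $Cu^{k-1}$ by Lemma B.2(b). So

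$$|\dot R_t(x)|\le Lm^{-1/2}u^{k-1}$$

except with probability $2e^{-cL^2}$. For fixed $t\ge t_*$, Hoeffding's inequality gives $|R_t(x)|\le Lm^{-1/2}$ with the same failure probability.

Take a union bound over a grid in $[0,d^K]$ of mesh at most $1/(md^k)$ that contains $0$ and $t_*$ and has polynomially many points. The gradient and Hessian of $F$ have norm at most $C$. Hence $\|\dot\omega_e\|,\|\ddot\omega_e\|\le C$ and $|\dot R_t(x)|,|\ddot R_t(x)|\le Cd$. Rounding $t$ down to the grid costs at most $Cd^{1-k}/m\le Cm^{-1/2}u_0^{k-1}$. Both bounds therefore hold at all times in their ranges, up to a constant factor.

For $t\le t_*$, integration gives $|R_t(x)|\le CLm^{-1/2}(u-u_0)$, and we apply Lemma B.2(c). For $t\ge t_*$ we use $\Delta(b_t)\ge c$. Thus (4) fails with probability $d^{-\omega(1)}$ for each pair $(S,x)$. Markov's inequality and a union bound over $S$ finish the proof. ∎

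The student may choose its checkpoints after seeing the seed. We therefore need anti-concentration at all thresholds at once.

**Lemma B.4 (Anti-concentration).** *Use the independent initialization and fix $\gamma>0$. With probability $1-o(1)$, every interval $I$ satisfies*

$$\Pr_x[f_0(x)\in I]\le d^\gamma\big(\sqrt m\,|I|+2m^{-1/2}\big).$$

*Proof.* Fix an integer $n>2\alpha/\gamma$ and an interval $I$ of length $1/m$. For independent uniform inputs $x^1,\dots,x^n$, put $X_i=a_i\big(\sigma(\langle s_i,x^l\rangle/\sqrt d)\big)_{l\le n}$. Then

$$\mathbb E_{\rm seed}\big[\Pr_x[f_0(x)\in I]^n\big]=\mathbb E_{x^1,\dots,x^n}\Pr_{\rm seed}\Big[\sum_iX_i\in(mI)^n\Big].$$

Except with probability $n^2e^{-\sqrt d/2}$, all pairwise inner products of the inputs are at most $d^{3/4}$ in absolute value. Uniformly over such inputs, the central limit theorem and $c_0=0$ give $\mathbb EX_1X_1^\top\to\beta^2\,\mathrm{Id}$.

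The vector $X_1$ is symmetric and has norm at most $\sqrt n$. So for $\|v\|\le n^{-1/2}$,

$$0\le\mathbb Ee^{i\langle v,X_1\rangle}=\mathbb E\cos\langle v,X_1\rangle\le1-\tfrac13\mathbb E\langle v,X_1\rangle^2\le e^{-c\|v\|^2}.$$

Esseen's inequality now bounds the $n$-th moment above by $Cm^{-n/2}$. By Markov's inequality, $\Pr_x[f_0(x)\in I]\le d^\gamma m^{-1/2}$ except with probability $Cd^{-\gamma n}=o(1/m)$.

Apply this to the $2m$ intervals of length $1/m$ that partition $[-1,1)$. An arbitrary interval $I$ meets at most $m|I|+2$ of them. ∎

### B.3 Analysis of the phase transition

*Proof of Theorem 3.2.* The time $t$ is well defined and less than $t_*$, since $b$ increases strictly from $0$ to at least $b_*$ on $[0,t_*]$. Because $\alpha<k$, Lemma B.2(c) gives $u\asymp m^{-1/(2k)}$ and $u_0=o(u)$. Lemma B.1 and (3) give $b_t=\frac12c_ku^k(1+o(1))$. Hence

$$u=(2z\beta/c_k)^{1/k}\,m^{-1/(2k)}\,(1+o(1)).\tag{5}$$

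The variance $V=\operatorname{Var}g_t(x)=\frac12\sum_e\|\phi_e\|_2^2-b_t^2$ does not depend on $x$. It tends to $\beta^2$, by Lemma B.1 with $\psi=\sigma^2$. Put

$$G=\sqrt{m/V}\,(f_t-b_t\chi_S),\qquad\zeta=\sqrt{m/V}\,b_t.$$

Then $p=\operatorname{sign}(\zeta y+G)$ and $\zeta\to z$.

**1. The noise at two random inputs is almost uncorrelated.** By (2), distinct Fourier coefficients of $g_t$ are uncorrelated. So

$$\varrho(x,x'):=\mathbb E[G(x)G(x')]=\sum_TV_T\,\chi_T(x)\chi_T(x'),$$

where $\sum_TV_T=1$ and $0\le V_T\le C\max_e\hat\phi_e(T)^2$.

If $T\not\subseteq S$, then (1) with $l\in T\setminus S$ gives $V_T\le C/d$. If $T\subseteq S$, then Lemma B.1 gives $V_T\le Cu^2$; for $T=\emptyset$ this uses $c_0=0$. Therefore

$$\mathbb E_{x,x'}\varrho^2=\sum_TV_T^2\le C(u^4+1/d)=o(u^2).\tag{6}$$

**2. Linearizing the sign.** The function $\operatorname{sign}(\zeta y+Z)$ has norm 1. Its mean is $\mu y$, where $\mu=2\Phi(\zeta)-1$, and its first Hermite coefficient is $\kappa=2\varphi(\zeta)$. For jointly Gaussian standard normals $Z,Z'$ with correlation $\varrho$, the Hermite expansion gives

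$$\mathbb E[\operatorname{sign}(\zeta y+Z)\operatorname{sign}(\zeta y'+Z')]=\mu^2yy'+\kappa^2\varrho+O(\varrho^2),$$

$$\mathbb E[\operatorname{sign}(\zeta y+Z)\,Z']=\kappa\varrho.$$

We claim that replacing $(Z,Z')$ by $(G(x),G(x'))$ changes each expectation by $O(\varrho^2+m^{-1/2}\log m)$.

If $|\varrho|>\frac12$, this holds because all the expectations are at most 1 in absolute value. If $|\varrho|\le\frac12$, the whitened summands are bounded, so the Berry–Esseen bound has error $Cm^{-1/2}$ on every quadrant. This handles the first expectation. For the second, write

$$G(x')=\int_0^\infty\big(\mathbf 1[G(x')>h]-\mathbf 1[G(x')<-h]\big)\,dh.$$

Use the quadrant bound for $h\le\log m$ and subgaussian tails for larger $h$. This proves the claim.

Let $Q=p-\kappa G$. The terms linear in $\varrho$ cancel, leaving

$$\mathbb E[Q(x)Q(x')]=\mu^2yy'+O(\varrho^2+m^{-1/2}\log m).$$

Multiply by $\chi_T(x)\chi_T(x')$ and average over $x,x'$. Since $k\ge3$, we have $m^{-1/2}\log m=o(u^2)$. With (6), this gives

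$$\mathbb E\hat Q(T)^2=\mu^2\,\mathbf 1[T=S]+o(u^2).\tag{7}$$

**3. Accuracy.** The one-dimensional Berry–Esseen bound gives $\mathbb E\hat Q(S)=\mu+O(m^{-1/2})$. By (7), $\operatorname{Var}\hat Q(S)\to0$. Also $\mathbb E\hat G(S)^2=V_S\to0$. The accuracy $\frac12(1+\hat p(S))$ therefore converges in probability to $\Phi(z)$.

**4. In-support correlations.** For $j\in S$, define

$$Z_j=\sqrt{2/m}\sum_{i:\,e_i=1}\chi_{S\setminus\{j\}}(s_i).$$

The vector $(Z_j)_{j\in S}$ does not depend on $t$. It is a normalized sum of bounded, centered i.i.d. vectors with identity covariance, so it is asymptotically standard normal.

By (2), the neurons with $e_i=1$ contribute $\hat\phi_+(j)Z_j/\sqrt{2V}$ to $\hat G(j)$. The others contribute a centered term of variance $O(u_0^2)=o(u^2)$. Lemma B.1 gives $\hat\phi_+(j)=u(c_1+o(1))$. By (7),

$$\hat p(j)=\kappa\hat G(j)+o_P(u)=\frac{c_1}{\beta\sqrt\pi}\,e^{-z^2/2}\,u\,Z_j+o_P(u).$$

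Substituting (5) proves part 2.

**5. Off-support correlations.** For $j\notin S$, the variable $D_jf_t(x)$ is an average of $m$ centered i.i.d. terms bounded by $C/\sqrt d$. So $\max_{j\notin S}|D_jf_t(x)|\le L/\sqrt{dm}$, except with probability $d^{-\omega(1)}$.

Negating $x_j$ can change $p(x)$ only if $|f_t(x)|\le2|D_jf_t(x)|$. By (1) and the Berry–Esseen bound,

$$\mathbb E\max_{j\notin S}|\hat p(j)|\le\Pr_{\mathrm{seed},x}\Big[|f_t(x)|\le\frac{2L}{\sqrt{dm}}\Big]+d^{-\omega(1)}\le C\Big(\frac L{\sqrt d}+\frac1{\sqrt m}\Big).$$

This is $o(m^{-1/(2k)})$ because $\alpha<k$. ∎

### B.4 Analysis for the student

*Proof of Theorem 3.3.* Work on the event of Lemma B.3. Under independent initialization, also work on the event of Lemma B.4 with $\gamma=\epsilon/2$. Fix $S$, $t$ and $\tau$, and write

$$\Lambda=\Lambda(\tau),\qquad\theta=\tau+\nu,\qquad\bar f=f_0+b_ty.$$

The case $t=0$ is trivial, so assume $b_t>0$. The quantity to be bounded is at most 2, so we may also assume $\Lambda\le2d^{-\epsilon}$. Then $\Lambda=m^{-1/2}(\theta+d^{-k/2})^{-(k-1)/k}\ge m^{-1/2}/3$.

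We have $m^{-1/2}\Delta(b)\le\Lambda\max\{b,\theta\}$. For $b\ge\theta$ this follows from the definition of $\Delta$, and for $b<\theta$ from its monotonicity. Hence every input satisfying (4) has

$$|f_t(x)-\bar f(x)|\le\eta:=CL\Lambda\max\{b_t,\theta\}.$$

The remaining inputs contribute at most $2/m\le\Lambda$ to the expectation. There are three cases.

**1. Large margin: $b_t\ge4L\theta$.** Both $|f_0(x)|$ and $\eta$ are at most $b_t/4$. So $yf_t(x)$ and $y\bar f(x)$ are at least $b_t/2$. Since $v\operatorname{sech}^2v\le1$, the function $\rho_\tau$ is $(2/b_t)$-Lipschitz on $[b_t/2,\infty)$ and on $(-\infty,-b_t/2]$. The error is at most $2\eta/b_t\le CL\Lambda$.

**2. Small margin, high temperature: $b_t<4L\theta$ and $\tau\ge\nu$.** Here $\tau\ge\theta/2>0$, and $\rho_\tau$ is $(1/\tau)$-Lipschitz. The error is at most $\eta/\tau\le CL^2\Lambda$.

**3. Small margin, low temperature: $b_t<4L\theta$ and $\tau<\nu$.** This occurs only under independent initialization, and $\eta\le CL^2\Lambda m^{-1/2}$. Write $\rho_\tau(v)=\mathbb E\operatorname{sign}(v+\tau Y)$, where $Y$ has distribution function $(1+\tanh)/2$.

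For fixed $Y$, the signs of $f_t(x)+\tau Y$ and $\bar f(x)+\tau Y$ can differ only if $f_0(x)$ is within $\eta$ of one of the two points $-\tau Y\pm b_t$. By Lemma B.4, this has probability at most

$$2d^{\epsilon/2}\big(2\eta\sqrt m+2m^{-1/2}\big)\le Cd^{\epsilon/2}L^2\Lambda.$$

In each case the total is at most $d^\epsilon\Lambda$ for large $d$. ∎

*Proof of Theorem 3.4.* We prove the lower bound first.

**Lower bound for all schedules.** Fix a seed satisfying Theorem 3.3 with $\epsilon/2$, and fix the student's internal randomness. The event in that theorem covers all supports, so $S$ is still uniform. Since $\Lambda$ is nonincreasing, the simulation error is at most $\xi/2$ at every allowed temperature.

Write a query as $\psi=\psi_0(x,y)+\tilde y\,\psi_1(x,y)$, with $|\psi_1|\le1$. Its true value is within $\xi/2$ of $\mathbb E_x\Psi(x,\chi_S(x))$, where

$$\Psi(x,y)=\psi_0(x,y)+\rho_{\tau'}\big(f_0(x)+b_ty\big)\,\psi_1(x,y)\in[-1,1].$$

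The function $\Psi$ does not depend on $S$. Write $\Psi=\Psi_0(x)+y\Psi_1(x)$, with $|\Psi_1|\le1$.

The oracle answers $\mathbb E_x\Psi_0$ whenever this is allowed, and gives the true value otherwise. The first answer is allowed if $|\hat\Psi_1(S)|\le\xi/2$. By Parseval's identity, this fails for at most $4/\xi^2$ supports.

Consider the run in which every answer is $\mathbb E_x\Psi_0$. Its queries and its output $h$ do not depend on $S$. It is the actual run for all but $4q/\xi^2$ supports. By Parseval's identity again, $\hat h(S)>\xi$ for at most $1/\xi^2$ supports. This proves part 2.

**Upper bound with one checkpoint.** Let $\gamma=\min\{\epsilon,\alpha,1\}/4$, and put

$$\tau'=\max\Big\{\tau,\;d^\gamma\big(\nu+d^{-k/2}+m^{-k/(2k-2)}\big)\Big\},\qquad\lambda=m^{-1/2}(\tau')^{-(k-1)/k}.$$

For large $d$, these definitions give

$$\tau\le\tau'\le1,\qquad\nu/\tau'\le d^{-\gamma},\qquad\tfrac12d^{-\gamma}\Lambda(\tau)\le\lambda\le d^{-\gamma/2}.\tag{8}$$

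Choose $t\le t_*$ with $b_t=b_*\tau'$. This time depends on neither $S$ nor the seed. By Lemma B.2(c), $u\asymp(\tau')^{1/k}$, so

$$\frac u{\tau'\sqrt m}\asymp\lambda,\qquad\frac{u_0}u\le Cd^{-\gamma/k}.\tag{9}$$

Let $H=(f_0+R_t)/\tau'$, so that $p:=p_{t,\tau'}=\tanh(b_*y+H)$. The student queries $\psi=x_j\tilde y$ for each $j\le d$, which estimates $\hat p(j)$. It outputs the parity on the $k$ coordinates whose answers are largest in absolute value.

*The coefficients of $H$.* By (2), $\tau'\hat H(j)$ is an average of i.i.d. centered copies of $\chi_{S\oplus\{j\}}(s)\hat\Gamma(j)$.

For $j\in S$, Lemma B.2(d), (1) and (9) give $|\hat\Gamma(j)|\le Cu$ and $\mathbb E\hat\Gamma(j)^2\ge cu^2$ under both initializations. By the Berry–Esseen bound, $\Pr[|\hat H(j)|\le\lambda/L]\le C/L+Cm^{-1/2}$. For $j\notin S$, we have $|\hat\Gamma(j)|\le Cu_0$ and use Hoeffding's inequality. With probability $1-o(1)$, therefore,

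$$\min_{j\in S}|\hat H(j)|\ge\lambda/L,\qquad\max_{j\notin S}|\hat H(j)|\le CLd^{-\gamma/k}\lambda.\tag{10}$$

*The size of $H$.* Lemma B.2(b) gives $\|\omega_e(t)-\omega_e(0)\|\le Cu$, so $\mathbb ER_t(x)^2\le Cu^2/m$. Also $\mathbb Ef_0(x)^2\le\nu^2$. For each $l$, the variable $\tau'D_lH(x)$ is a centered average of i.i.d. terms bounded by $Cu$. Using (8), (9) and the subgaussian maximal inequality,

$$\mathbb E\|H\|_2^2\le Cd^{-\gamma},\qquad\mathbb E\max_l\|D_lH\|_2^2\le\mathbb E_x\mathbb E\max_l|D_lH(x)|^2\le CL\lambda^2.\tag{11}$$

*From $H$ to $p$.* Let $\kappa=\operatorname{sech}^2b_*$. For $y=\pm1$ we have $\tanh(b_*y+v)=\kappa v+A(v)+yB(v)$, where

$$A(v)=\tfrac12\big(\tanh(v+b_*)+\tanh(v-b_*)\big)-\kappa v,\qquad B(v)=\tfrac12\big(\tanh(v+b_*)-\tanh(v-b_*)\big).$$

Both functions have derivative 0 at the origin and second derivative bounded by 1. Hence $|A(v)-A(v')|\le(|v|+|v'|)|v-v'|$, and likewise for $B$. Now

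$$\hat p(j)=\kappa\hat H(j)+\widehat{A\circ H}(j)+\widehat{B\circ H}(S\oplus\{j\}).$$

The sets $\{j\}$ and $S\oplus\{j\}$ are nonempty, so (1) and the Cauchy–Schwarz inequality give

$$\max_j|\hat p(j)-\kappa\hat H(j)|\le4\|H\|_2\max_l\|D_lH\|_2.$$

By (11) and Markov's inequality, the right side is at most $d^{-\gamma/4}\lambda$ with probability $1-o(1)$. Combining this with (10) and (8),

$$\min_{j\in S}|\hat p(j)|-\max_{j\notin S}|\hat p(j)|\ge\frac{\kappa\lambda}{2L}>2d^{-\epsilon}\Lambda(\tau)\ge2\xi.$$

The $k$ answers of largest absolute value are therefore exactly those with $j\in S$. This proves part 1. ∎
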